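# Limit Laws and Critical Exponents for Overfitting in Sobolev Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Interpolators of noisy data with nearly minimal $W^{k,p}$ norm were recently shown to overfit harmfully. We determine the large-sample behavior of the minimum-norm interpolator. Our focus is $p\ne2$, where it depends nonlinearly on the labels and kernel methods do not apply. For all $1<p<\infty$ and $kp>d$, its prediction at a test point has a limit law that depends only on $k,p,d$ and the local label distribution. When $k-d/p>1$ and $d\ge2$, this law has a tail of order $a^{-d}$. The $L^q$ error then converges to a positive constant for $q<d$, has order $\log n$ for $q=d$, and has order $n^{q/d-1}$ for $q>d$. When $k\ge2$ and $k-d/p$ is slightly below $1$, the critical loss exponent is instead $d(p-1)/(kp-d-1)$. The proofs rest on a pointwise bound that localizes the influence of each label without using linearity.

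## 1 Introduction

An interpolating predictor that is not consistent may still be useful. Its error may settle at a level proportional to the noise, or it may grow without bound. Mallinar et al. (2022) call these outcomes *tempered* and *catastrophic* overfitting, and a lower bound on the error cannot tell them apart.

Karhadkar, Sietsema, Needell and Montúfar (2026) proved such a lower bound for approximately norm-minimizing interpolators in $W^{k,p}$, for every $p\in[1,\infty)$ and $d/p<k<1.5d/p$. This took the subject beyond Hilbert spaces, and it left open how large the error actually is. For $p\ne2$ there is no kernel matrix to analyze, and for $k\ge2$ there is no maximum principle.

### Our contributions

Write $s=k-d/p$. We prove the following.

- **A limit law** (Theorem 3.4). Asymptotically, the minimum-norm interpolator acts as a randomized predictor whose law does not depend on the input density or the domain. This is the analogue of the Cover–Hart theorem for nearest neighbors. It holds for all $p>1$ and $s>0$, with no smoothness assumption on the target.
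- **The critical loss exponent** (Theorem 3.5). Overfitting in $L^q$ changes from tempered to catastrophic at $q=d$ whenever $s\ge1$. For $k\ge2$ and $s$ slightly below $1$, it changes at $q=d(p-1)/(kp-d-1)$. For $k=1$ it is always tempered.
- **Sharp rates** (Theorem 3.6). For $s>1$ and $d\ge2$, we give matching upper and lower bounds for every $q\ge1$. They include $p=1$, and they hold for all interpolators that minimize the norm locally up to a constant factor.

For the squared loss, these results decide every case with $p>1$ except $k=p=d=2$. For example, interpolation in $W^{2,p}$ on a planar domain is tempered for $p<2$ and catastrophic for $p>2$. For general $q$, two gaps remain: the endpoint $q=d$ when $s=1$, and the exact exponent when $k\ge2$ and $s$ is well below $1$. Both concern only the smallest integer $k>d/p$.

**Organization:** Section 2 discusses earlier work, and Section 3 states the results. Section 4 presents the supporting lemmas, from which Section 5 derives the theorems. The lemmas are proved in the appendices.

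## 2 Related work

Benign overfitting is well understood in linear regression (Bartlett et al., 2020). Recent work treats non-Euclidean norms (Kur and Bizeul, 2026; Barzilai and Shamir, 2026; Adamczak et al., 2026), mainly for high-dimensional linear models.

In fixed dimension, Rakhlin and Zhai (2019), Buchholz (2022), Haas et al. (2023) and Yang (2025) prove lower bounds for Sobolev kernels, the case $p=2$. Mallinar et al. (2022) predict tempered overfitting for such kernels from a Gaussian feature model. Cheng et al. (2024) prove it under a sub-Gaussian design assumption. The closest work is Karhadkar et al. (2026), from which we take the data model and the idea of comparing with an explicit sum of bumps.

Joshi et al. (2023) found that the loss matters. Univariate minimum-norm ReLU networks are tempered in $L^q$ for $q<2$ and catastrophic for $q\ge2$, because of close inputs with different labels. Close pairs also drive our lower bounds.

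Several of our tools are classical. We use the hole-filling method of Widman (1971), the quasi-minima of Giaquinta and Giusti (1984), and a zeros lemma in the style of Narcowich et al. (2005). For $p=2$ and quasi-uniform points, Hangelbroek et al. (2010) combine similar tools to prove decay of Lagrange functions. Comparing minimizers on large cubes is standard in stochastic homogenization (Dal Maso and Modica, 1986; Armstrong and Smart, 2016), although here the local energy can have infinite mean. Hynd et al. (2023) study the far field of the two-point problem for $k=1$.

## 3 Setup and main results

Let $\Omega\subset\mathbb R^d$ be bounded, open and connected, with Lipschitz boundary. The training pairs $(x_i,y_i)$, $i\le n$, are i.i.d. with law $\mu$ on $\Omega\times\mathbb R$. Let $\mu_x$ be the input marginal and $\nu_x$ the conditional law of $y$ given $x$. Fix an integer $k$ and $p\in[1,\infty)$ with $s=k-d/p>0$, and set
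$$\|f\|_{W^{k,p}(U)}^p=\sum_{|\alpha|\le k}\int_U|D^\alpha f|^p .$$
An *interpolator* is a function $f\in W^{k,p}(\Omega)$ with $f(x_i)=y_i$ for all $i$. For $p>1$ there is a unique interpolator $f^*$ of least norm. Karhadkar et al. instead add the $L^p$ norms of the derivatives and integrate over $\mathbb R^d$. Remark C.1 discusses the second difference.

A global norm bound allows all the excess norm to be spent in one place, so we localize their notion of an approximately norm-minimizing (ANM) solution. An interpolator $f$ is *locally $\gamma$-ANM* if
$$\|f\|_{W^{k,p}(\Omega\cap B)}\le\gamma\|f'\|_{W^{k,p}(\Omega\cap B)}$$
for every ball $B$ and every interpolator $f'$ equal to $f$ outside $B$. The minimizer $f^*$ is locally $1$-ANM. For $p=1$, Ekeland's principle gives an interpolator with $\|f\|\le\|f'\|+\delta\|f-f'\|$ for all interpolators $f'$. It is locally $\frac{1+\delta}{1-\delta}$-ANM.

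**Notation:** We put $\|D^ju\|_{L^p}^p=\sum_{|\alpha|=j}\|D^\alpha u\|_{L^p}^p$, $p'=p/(p-1)$ and $q_0=d/\min(s,1)$. The constants $c,C$ and those implicit in $\lesssim$ never depend on $n$ or on the sample.

### 3.1 Assumptions on the data distribution

**Assumption 3.1 (Input density).** The law $\mu_x$ has a density $\pi$ that is bounded above and below on $\Omega$ by positive constants.

**Assumption 3.2 (Sub-Gaussian labels).** For some $C_y$, we have $\nu_x(|y|\ge a)\le2e^{-a^2/C_y^2}$ for all $x$ and all $a\ge0$.

**Assumption 3.3 (Label noise).** The label $y$ is not almost surely a function of $x$.

Fix a bounded measurable target $g$, for example $g(x)=\mathbb E[y\mid x]$. For $1\le q<\infty$, define the error and the noise level by
$$\mathcal R_q(f)=\int|f-g|^q\,d\mu_x,\qquad \sigma_q=\mathbb E|y-g(x)|^q>0 .$$

### 3.2 Main theorems

Let $p>1$, and let $\Xi$ be a finite labeled set in an open cube $Q$. Write $S\Xi$ for the interpolator of $\Xi$ that minimizes $\|D^k\cdot\|_{L^p(Q)}$. If a nonzero polynomial of degree less than $k$ vanishes at all the points, set $S\Xi=0$ instead. Let $\Xi_{\lambda,\nu}$ be a Poisson process of intensity $\lambda$ in the unit cube, with i.i.d. labels of law $\nu$. Let $U$ be an independent uniform point of that cube.

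**Theorem 3.4 (Limit law).** *Let $p>1$.*

1. *For each sub-Gaussian $\nu$, the law of $(S\Xi_{\lambda,\nu})(U)$ converges weakly, as $\lambda\to\infty$, to a probability law $\mathcal Z_\nu$.*
2. *Let $(x,y)\sim\mu$ be a test point, and let $Z$ have conditional law $\mathcal Z_{\nu_x}$ given $(x,y)$. The law of $(x,y,f^*(x))$ given the training set converges weakly, in probability, to the law of $(x,y,Z)$.*
3. *If $d\ge2$, $s>1$ and $\nu$ is not a point mass, then $\mathcal Z_\nu(|z|>a)\asymp a^{-d}$ as $a\to\infty$.*

We call $f^*$ *tempered in $L^q$* if $\mathcal R_q(f^*)\to\mathbb E|Z-g(x)|^q\in(0,\infty)$ in probability. We call it *catastrophic in $L^q$* if $\mathcal R_q(f^*)\to\infty$ in probability. Define
$$q_*=\begin{cases}d,& s\ge1,\\ \dfrac{d(p-1)}{kp-d-1},& k\ge2\text{ and }1/p<s<1,\\ \infty,&\text{otherwise.}\end{cases}$$

**Theorem 3.5 (Critical exponent).** *There is $s_0=s_0(k,\Omega)<1$ such that the following holds for $p>1$.*

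1. *$f^*$ is catastrophic for $q>q_*$. If $s\ne1$, it is also catastrophic for $q=q_*<\infty$.*
2. *If $k=1$ or $s>s_0$, then $f^*$ is tempered for all $q<q_*$.*
3. *In every case, $f^*$ is tempered for $q<q_0$.*

*In parts 2 and 3, the population risk converges in probability to $\mathbb E\,\ell(Z,y)$ for every continuous loss with $|\ell(\hat y,y)|\lesssim1+|\hat y|^q+|y|^q$.*

**Theorem 3.6 (Rates).** *Let $p\ge1$, $\gamma\ge1$ and $\epsilon>0$, and put*
$$a_n=\begin{cases}\sigma_q,& q<q_0,\\ \log n,& q=d\ge2\text{ and }s>1,\\ n^{q/d-1},& q>d\ge2\text{ and }s>1.\end{cases}$$
*There is $C$ such that for all large $n$, with probability at least $1-\epsilon$, every locally $\gamma$-ANM interpolator satisfies*
$$C^{-1}a_n\le\mathcal R_q(f)\le Ca_n .$$
*In the first case, $C$ depends neither on $g$ nor on the label distribution.*

For the squared loss and Gaussian noise, the results take a simple form.

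**Corollary 3.7.** *Let $y=g(x)+\sigma(x)\xi$, where $\xi$ is an independent standard Gaussian and $\sigma$ is bounded. Let $p>1$ and $(k,p,d)\ne(2,2,2)$. If $d\le2$ and $s>1$, then $\|f^*-g\|_{L^2(\mu_x)}\to\infty$ in probability. Otherwise,*
$$\|f^*-g\|^2_{L^2(\mu_x)}\to C_{k,p,d}\,\mathbb E\,\sigma(x)^2$$
*in probability, where $C_{k,p,d}\in(0,\infty)$ depends only on $k,p,d$.*

## 4 Proof overview and supporting results

The proof has three steps.

1. Bound the interpolator near each point by a sum over the data with rapidly decaying weights.
2. Determine the height of the spike created by a close pair of inputs.
3. Show that on most of a large cube, the minimizer is nearly determined by the data in that cube.

We work at the scale of the typical spacing. Put $h=n^{-1/d}$, $G=\Omega/h$, $t_i=x_i/h$, $T=\{t_i\}$ and $u(t)=f(ht)$. Each $t_i$ has density of order $1/n$ on $G$. Write $G(t,r)=G\cap B(t,r)$ and
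$$[u]_V^p=\sum_{|\alpha|\le k}h^{(k-|\alpha|)p}\int_{V\cap G}|D^\alpha u|^p=h^{sp}\|f\|^p_{W^{k,p}(\Omega\cap hV)} .$$
An interpolator $u$ is *$(\gamma,e)$-minimal* if $[u]_B\le\gamma[u']_B+e$ for every ball $B$ and every interpolator $u'$ equal to $u$ outside $B$. For $p>1$, the rescaled minimizer $u^*$ satisfies $\mathcal A(u^*,\phi)=0$ whenever $\phi$ vanishes on $T$, where
$$\mathcal A(u,\phi)=\sum_{|\alpha|\le k}h^{(k-|\alpha|)p}\int_G|D^\alpha u|^{p-2}D^\alpha u\,D^\alpha\phi .$$

### 4.1 A pointwise bound

Let $r_{i,1}\le r_{i,2}\le\cdots$ be the distances from $t_i$ to the other points, truncated at $1$ and padded with ones. Let $\vartheta_i$ be the angle at $t_i$ between its two nearest neighbors. Define
$$A_i=\min\Big\{r_{i,1}^{-s},\ \min\Big(1,\frac{r_{i,2}}{\sin\vartheta_i}\Big)\prod_{j=1}^{k+1}r_{i,j}^{-1}\Big\}.$$

**Lemma 4.1.** *There are smooth $\psi_i$ supported in $B(t_i,1)$ with $\psi_i(t_j)=\delta_{ij}$ and $\|\psi_i\|_{W^{k,p}(\mathbb R^d)}\lesssim A_i$.*

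Let $L$ be the constant of Lemma A.1. For parameters $\tau,\beta>0$, measure gaps in the data near $t$ by
$$\Lambda(t)=\max\Big\{1,\ \sup_{t'\in G}\big(2L\operatorname{dist}(t',T)-\tau|t'-t|\big)\Big\},$$
and put
$$M(t)=\Lambda(t)^{k+\beta}\sum_i\frac{A_i|y_i|}{(1+|t-t_i|)^\beta},\qquad N(t)=\sum_i\frac1{(1+|t-t_i|)^{d+1}} .$$
Each of $\Lambda,M,N$ changes by at most a constant factor when $t$ moves by $1$.

**Lemma 4.2.** *For all $\gamma$ and $\beta$ there is $\tau>0$ with the following property. If $u$ is $(\gamma,e)$-minimal, $t\in G$ and $\Lambda(t)\le\frac12\operatorname{diam}G$, then*
$$\|u\|_{W^{k,p}(G(t,1))}+\|u\|_{L^\infty(G(t,1))}\lesssim M(t)+\Lambda(t)^ke,\tag{1}$$
$$\|D^ku\|_{L^p(G(t,1))}\le CM(t)+C_0e.\tag{2}$$
*Here $C_0$ is independent of $\beta$ and locally bounded in $p$. The lemma is deterministic, and it remains true if $h$ is replaced by $0$ in $[\cdot]$, leaving only the terms of order $k$.*

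We always take $\beta\ge2d+3$ and choose $\tau$ by this lemma.

**Lemma 4.3.** *The following bounds hold uniformly in $t\in G$.*

1. *$N(t)$ and $\Lambda(t)$ have exponential tails, also when computed from a fixed subsample of at least $n/3$ points.*
2. *$\mathbb EM(t)^q\lesssim1$ for $q=1/2$ and for $1\le q<q_0$. In the latter range, $\mathbb E\int_G(1+N)M^q\lesssim n\,\mathbb E|y|^q$, with a constant independent of the label distribution.*
3. *If $d\ge2$, then $\mathbb P(M(t)>a)\lesssim a^{-d}$.*

Let $\omega_n$ be the event that all $|y_i|\le\log n$, all distances in $T$ are at least $h^2$, and $N,\Lambda\le\log^2n$ on $G$ even after any one point is deleted. Deleting a point leaves one half of the sample intact. Hence part 1 and union bounds give $\mathbb P(\omega_n)\to1$.

### 4.2 Close pairs

By Assumption 3.3, there are disjoint compact intervals $I,I'$ and a compact set $K\subset\Omega$ of positive measure on which $\nu_x(I)$ and $\nu_x(I')$ are bounded below. Call $(i,j)$ an *isolated pair* if $x_i,x_j\in K$, $y_i\in I$, $y_j\in I'$, its *length* $|t_i-t_j|$ is at most $1/4$, and $B(t_i,2)$ contains no third point. The balls $B(t_i,1)$ of distinct isolated pairs are disjoint, and they lie in $G$ for large $n$.

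**Lemma 4.4.** *Let $n$ be large and $r\le1/4$. With probability at least $1-C/(nr^d)$, at least $cnr^d$ isolated pairs have length in $(r/2,r]$.*

**Lemma 4.5.** *Assume one of the following:*

- *(a) $s>1$, $u$ is $(\gamma,0)$-minimal, and $\kappa=1$;*
- *(b) $p>1$, $k\ge2$, $u=u^*$, and $\kappa=\frac{s'p-1}{p-1}$ for some $s'\le s$ with $1/p<s'<1$.*

*Then there is $r_*>0$ such that, for large $n$, every isolated pair of length $r\in[h,r_*]$ satisfies $\|u\|_{L^1(B(t_i,1))}\gtrsim r^{-\kappa}$.*

For $s<1$, Lemma 4.2 bounds the spike only by $r^{-s}$. The next lemma closes the gap when $s$ is near $1$. Let $M'$ and $\Lambda'$ be computed with $t_2$ deleted, and choose $\tau$ for $\gamma=2$.

**Lemma 4.6.** *There is $s_1=s_1(k,\Omega)<1$ such that the following holds on $\omega_n$ for large $n$, $p>1$, $k\ge2$ and $s_1<s<1$. Let $r=|t_1-t_2|$ and $2r<\rho\le1$. Suppose that $B(t_1,1)\subset G$ and that $B(t_1,\rho)$ contains no third point. Then for all $t\in G$,*
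$$|u^*(t)|\lesssim M'(t)+\Lambda'(t)^k\big(M'(t_1)+Y\big),\qquad Y=\Lambda'(t_1)^{\frac k{p-1}}M(t_1)\Big(\frac r\rho\Big)^{\frac{1-s}{p-1}}.$$

### 4.3 Insensitivity to distant data

Fix $x\in\Omega$, and let $Q=(-R/2,R/2)^d$. Let $\Xi^x$ consist of the points $(x_i-x)/h$ that lie in $Q$, with their labels.

**Lemma 4.7.** *Let $p>1$. There is a function $\eta$, independent of $x$, with $\eta(R)\to0$ as $R\to\infty$ and*
$$\limsup_{n\to\infty}\ \mathbb E\,R^{-d}\int_Q\min\big(1,|f^*(x+ht)-(S\Xi^x)(t)|\big)\,dt\le\eta(R).$$

## 5 Proofs of the main theorems

### 5.1 Proof of Theorem 3.6

*The case $q<q_0$.* The constants below do not depend on $g$, so by approximation in $L^q(\mu_x)$ we may assume that $g\in C_c^\infty(\mathbb R^d)$. Put $\xi_i=y_i-g(x_i)$ and $w(t)=u(t)-g(ht)$. Then $w$ is $(\gamma,e)$-minimal for the labels $\xi_i$, with $e=(1+\gamma)h^s\|g\|_{W^{k,p}}\to0$.

Let $\bar M=M+\Lambda^ke$, computed with these labels. By Lemma 4.3 and Markov's inequality, with probability at least $1-\epsilon/2$ the event $\omega_n$ holds and
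$$\int_G(1+N)\bar M^q\le C_\epsilon n\sigma_q.\tag{3}$$
Since $\mathcal R_q(f)\asymp n^{-1}\int_G|w|^q$, the upper bound follows from (1).

For the lower bound, let $\mathcal B$ be the set of $i$ with $B(t_i,1)\subset G$ and $r_{i,1}\ge2\rho$. Then
$$\mathbb E\sum_{i\notin\mathcal B}|\xi_i|^q\lesssim\rho^dn\sigma_q+o(n).$$
For small $\rho$, the law of large numbers therefore gives $\sum_{i\in\mathcal B}|\xi_i|^q\ge n\sigma_q/2$ with probability at least $1-\epsilon/2$. Let $s'=\min(s,1/2)$. By (1) and the embedding into $C^{0,s'}$, each $i\in\mathcal B$ satisfies
$$|\xi_i|^q\lesssim\rho^{-d}\int_{B(t_i,\rho)}|w|^q+\rho^{s'q}\bar M(t_i)^q .$$
These balls are disjoint, and $\sum_{i\in\mathcal B}\bar M(t_i)^q\lesssim\int_GN\bar M^q$. Summing, using (3) and taking $\rho$ small gives $\int_G|w|^q\gtrsim n\sigma_q$.

*Upper bounds for $q\ge d$.* Cover $G$ by $O(n)$ unit balls with centers in a set $\mathcal N\subset G$. By (1), $\mathcal R_q(f)\lesssim1+n^{-1}\sum_{t\in\mathcal N}M(t)^q$. By Lemma 4.3(3), $\max_{\mathcal N}M\le J/h$ with probability at least $1-CJ^{-d}$. Moreover,
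$$\mathbb E\min(M(t),J/h)^q\lesssim1+\int_1^{J/h}a^{q-1-d}\,da\le C_Ja_n .$$
Take $J$ large and apply Markov's inequality.

*Lower bounds for $q\ge d$.* We argue under either hypothesis of Lemma 4.5. Since $g$ is bounded, after decreasing $r_*$ each isolated pair of length $r\in[h,r_*]$ contributes at least $cr^{-\kappa q}/n$ to $\mathcal R_q(f)$. Apply Lemma 4.4 to all dyadic $r\in[Jh,r_*]$, with $J\ge2$. With probability at least $1-CJ^{-d}$,
$$\mathcal R_q(f)\gtrsim\sum_{\text{dyadic }r\in[Jh,r_*]}r^{d-\kappa q}\ \ge\ c_J\begin{cases}\log n,&\kappa q=d,\\ n^{\kappa q/d-1},&\kappa q>d.\end{cases}\tag{4}$$
This holds for every $d\ge1$. Hypothesis (a) completes the proof. ∎

### 5.2 Proof of Theorem 3.4

Let $\phi$ be bounded and Lipschitz. Put $m(\lambda,\nu)=\mathbb E\phi((S\Xi_{\lambda,\nu})(U))$ and $\Phi(\Xi)=R^{-d}\int_Q\phi(S\Xi)$. The map $S$ commutes with translations and dilations. For fixed points it is continuous in the labels, because metric projection onto a closed subspace of $L^p$ is continuous.

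Almost every $x$ is a Lebesgue point both of $\pi$ and of $x\mapsto\nu_x$, the latter for the bounded Lipschitz metric. At such an $x$, the positions in $\Xi^x$ converge in total variation to a Poisson process of intensity $\pi(x)$. The conditional laws of their labels converge weakly, in probability, to $\nu_x$. For two distinct such points $x,x'$, the convergence is joint and the limits are independent. Hence
$$\mathbb E\Phi(\Xi^x)\to m(\pi(x)R^d,\nu_x),\qquad\operatorname{Cov}\big(\Phi(\Xi^x),\Phi(\Xi^{x'})\big)\to0 .$$

Let $\chi$ be bounded and measurable on $\Omega$, and extend $\chi$ and $f^*$ by zero. By continuity of translation in $L^1$, replacing $\phi(f^*(x))$ by its average over $x+hQ$ changes $\int\chi\,\phi(f^*)$ by $o(1)$. Lemma 4.7 and Fatou's lemma now give
$$\limsup_n\mathbb E\Big|\int\chi\,\phi(f^*)\,dx-\int\chi(x)\,m(\pi(x)R^d,\nu_x)\,dx\Big|\lesssim\eta(R).\tag{5}$$
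Assumption 3.3 has not been used.

First apply (5), with $\chi=1$, to the *homogeneous model*, in which $x$ is uniform on the unit cube and $\nu_x\equiv\nu$. It shows that $\lim_n\mathbb E\phi(f^*(x))$ and $\lim_\lambda m(\lambda,\nu)$ exist and are equal. The laws of $f^*(x)$ are tight by (1) and Lemma 4.3(2). The common limit is therefore $\int\phi\,d\mathcal Z_\nu$ for a probability law $\mathcal Z_\nu$, which proves part 1.

Now return to the general model and let $R\to\infty$ in (5). Take $\chi(x)=\pi(x)\int\psi(x,y)\,d\nu_x(y)$ with $\psi$ bounded and Lipschitz. We obtain
$$\int\psi(x,y)\phi(f^*(x))\,d\mu\to\mathbb E\,\psi(x,y)\phi(Z)$$
in probability. A countable family of such products determines weak convergence, so part 2 follows.

For part 3, use the homogeneous model. The upper bound follows from (1) and Lemma 4.3(3). For large fixed $a$, Lemmas 4.4 and 4.5 with $r=c/a$ give $\int(|f^*|-a)_+\,dx\gtrsim a^{1-d}$ with probability tending to one. Theorem 3.6 with $q=3/2$ lets us pass to the limit:
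$$\int_a^\infty\mathcal Z_\nu(|z|>b)\,db\gtrsim a^{1-d}.$$
The range $b>Ja$ contributes at most $C(Ja)^{1-d}$. For a large constant $J$ it follows that $Ja\,\mathcal Z_\nu(|z|>a)\gtrsim a^{1-d}$. ∎

### 5.3 Proof of Theorem 3.5

Part 1 follows from (4). Use hypothesis (a) if $s>1$, hypothesis (b) with $s'=s$ if $s<1$, and hypothesis (b) with $s'$ close to $1$ if $s=1$.

For parts 2 and 3, it is enough to show that $\int|f^*|^q\,d\mu_x$ is bounded in probability throughout the stated range. Indeed, that range is open on the right, so Theorem 3.4 and truncation give convergence of the risks to finite limits. The same applies to $\mathcal R_q$, after approximating $g$ by continuous functions. Its limit is positive by Theorem 3.6 with exponent $1$.

Theorem 3.6 gives boundedness for $q<q_0$. This proves part 3, and also part 2 for $s\ge1$.

*The case $k=1$.* For $a\ge0$, let $u_a$ be the minimizer for the labels $(y_i-a)_+$. The function $\phi=(u^*-a-u_a)_+$ vanishes on $T$, so $\mathcal A(u^*,\phi)-\mathcal A(u_a,\phi)=0$. Every integrand in this difference is nonnegative, and the one of order zero is positive where $\phi>0$. Thus $u^*\le a+u_a$. Applying (1) and Lemma 4.3(2) to $u_a$, and arguing in the same way for $-u^*$, gives
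$$\mathbb E\Big[\mathbf 1_{\omega_n}\int(|f^*|-a)_+\,d\mu_x\Big]\lesssim\mathbb E(|y|-a)_+ .$$
Integrating against $a^{q-2}\,da$ bounds every moment.

*The case $k\ge2$ and $s_0<s<1$.* Put $\kappa=\frac{sp-1}{p-1}=s-\frac{1-s}{p-1}$, so that $q_*=d/\kappa$. As $s\to1$, we have $p\to d/(k-1)>1$ and $\kappa\to1$. Choose $s_0\ge s_1$ so that $s\le2\kappa$ and $q_*<d+1/8$.

Let $d\le q<q_*$ and $\delta\in(0,1/10)$, and take $\beta=2d+3+4/\delta$. On $\omega_n$, (1) gives $|u^*|\le h^{-3}$. The points within $h^{-1/2}$ of $\partial G$ form a fraction $O(h^{1/2})$ of $G$. Since $\mathbb EM(t)^d\lesssim1$, their expected contribution to $n^{-1}\int_G|u^*|^q$ on $\omega_n$ is $O(h^{1/2-3(q-d)})=o(1)$.

Fix any other $t\in G$ and a large $a\le h^{-3}$, and put $R=a^\delta$. Union bounds show that the following holds outside an event of probability $O(a^{-2d})$. We have $N,\Lambda\le\log^2a$ on $B(t,2R)$, even after deleting any one point, and
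$$|y_i|\le(a+|t_i-t|)^\delta,\qquad r_{i,1}\ge(a+|t_i-t|)^{-3}\qquad\text{for all }i.$$
If $|t'-t|\le R<|t_i-t'|$, then $A_i|y_i|\lesssim|t_i-t'|^{4/\delta}$. Such points therefore contribute only a power of $\log a$ to $M(t')$ or $M'(t')$.

Let $r\le\rho$ be the two smallest distances between data points in $B(t,4R)$, truncated at $1$. Suppose first that $\rho\le2r$, or that neither point of the closest pair is within $R$ of $t$. Then (1) gives $|u^*(t)|\lesssim a^{2\delta}\rho^{-s}$.

Otherwise, call that pair $t_1,t_2$, with $|t_1-t|\le R$. Then $M'(t),M'(t_1)\lesssim a^{2\delta}\rho^{-s}$ and $M(t_1)\lesssim a^{2\delta}r^{-s}$, and Lemma 4.6 applies. In both cases,
$$|u^*(t)|\lesssim a^{3\delta}r^{-\kappa}\rho^{\kappa-s}\le a^{3\delta}(r\rho)^{-\kappa}.$$
Two distinct pairs share at most one point, and $\kappa q<d$. Summing over the choices of pairs therefore gives $\mathbb E(r\rho)^{-\kappa q}\lesssim R^{2d}$. Hence
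$$\mathbb P(|u^*(t)|>a,\ \omega_n)\lesssim a^{-q+(3q+2d)\delta}.$$
Since $q<q_*$ and $\delta$ were arbitrary, all moments of order below $q_*$ are bounded. ∎

## 6 Conclusion

Minimum-norm interpolation in $W^{k,p}$ has a well-defined limiting behavior even when it is nonlinear. Once the space controls gradients, the boundary between tempered and catastrophic overfitting depends only on the dimension. Just below that level of smoothness, it also depends on $p$.

We do not know how far below $s=1$ the formula for $q_*$ remains exact. It would also be useful to compute $C_{k,p,d}$, and to decide whether $\mathcal Z_\nu$ has the same mean as $\nu$ when $p\ne2$. If it does not, locally averaging the interpolator would fail to recover the regression function.

## A Background on Sobolev spaces

We use three standard facts on a ball (Adams and Fournier, 2003).

- $W^{k,p}$ embeds in $C^{0,s'}$ if $s'\le s$ and $s'<1$.
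- $W^{k,p}$ embeds compactly in $C^1$ if $s>1$.
- For some $\theta<1$, $\|w\|_{W^{k-1,p}}\lesssim\|w\|_{W^{k,p}}^\theta\|w\|_{L^1}^{1-\theta}$.

We also use the Bramble–Hilbert lemma (Dupont and Scott, 1980). Let $V$ have diameter of order $r$. Suppose that it is star-shaped with respect to a ball of comparable radius, or is a dilate of a fixed connected Lipschitz domain. Then each $w\in W^{k,p}(V)$ has a polynomial $P$ of degree less than $k$ with
$$\sum_{j\le k}r^j\|D^j(w-P)\|_{L^p(V)}+r^{d/p}\|w-P\|_{L^\infty(V)}\lesssim r^k\|D^kw\|_{L^p(V)}.\tag{6}$$
The constant is locally bounded in $p$.

**Lemma A.1.** *There is $L\ge1$ with the following property. Let $t\in G$ and $r\le\operatorname{diam}G$. If $w$ vanishes on $T$ and every point of $G(t,r)$ is within $r/L$ of $T$, then*
$$\sum_{j\le k}r^j\|D^jw\|_{L^p(G(t,r))}+r^{d/p}\|w\|_{L^\infty(G(t,r))}\lesssim r^k\|D^kw\|_{L^p(G(t,Lr))}.$$

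*Proof.* For large $L$, there is a set $V$ as in (6) with $G(t,r)\subset V\subset G(t,Lr)$. It is a ball, the part of a tall box above a Lipschitz graph, or $G$ itself. Let $P$ be given by (6).

By the cone condition, $G(t,r)$ contains a ball $2B'$ of radius comparable to $r$. For large $L$, each point of $B'$ is within $r/L$ of a zero of $w$ in $2B'$. Equivalence of norms on polynomials gives
$$\sup_{B'}|P|\le\|w-P\|_{L^\infty(V)}+\frac CL\sup_{B'}|P| .$$
For $L\ge2C$ this bounds $P$ and its derivatives, and (6) gives the claim. ∎

**Lemma A.2.** *Let $u$ be $(\gamma,0)$-minimal, and let $B\subset G$ be a ball of radius $r\in[1/4,1]$. If an affine function $P$ fits all the data in $B$, then*
$$\|u\|_{W^{k,p}(\frac12B)}\lesssim\|u\|_{L^1(B)}+\|P\|_{L^1(B)}.$$

*Proof.* Put $w=u-P$ and $\Phi(\rho)=\|w\|^p_{W^{k,p}(B_\rho)}$, where $B_\rho$ is concentric with $B$. For $r/2\le\rho<\rho'\le r$, compare $u$ with $u-\chi w$, where $\chi$ is a cutoff between $B_\rho$ and $B_{\rho'}$. This gives
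$$\Phi(\rho')\lesssim\Phi(\rho')-\Phi(\rho)+(\rho'-\rho)^{-kp}\|w\|^p_{W^{k-1,p}(B_{\rho'})}+\|P\|_{L^1(B)}^p .$$
Rearrange, and apply the interpolation inequality above together with Young's inequality. For some $\theta<1$ and $b>0$ we obtain
$$\Phi(\rho)\le\theta\Phi(\rho')+C(\rho'-\rho)^{-b}X,\qquad X=\big(\|u\|_{L^1(B)}+\|P\|_{L^1(B)}\big)^p .$$
Any bounded $\Phi$ with this property satisfies $\Phi(r/2)\lesssim X$ (Giusti, 2003, Lemma 6.1). ∎

## B Proof of Corollary 3.7

If $d\le2$ and $s>1$, apply Theorem 3.5(1). If $d\ge3$, or if $d=2$ and $s<1$, then $2<q_0$. If $d=1$ and $s<1$, then $k=1$. Finally, $d\le2$ and $s=1$ force $k=p=d=2$. So Theorem 3.5 covers all the stated cases.

On the event that no nonzero polynomial of degree less than $k$ vanishes at all the points, $S$ commutes with affine maps of the labels. Hence $\nu\mapsto\mathcal Z_\nu$ commutes with affine maps. Thus $\mathbb E(Z-g(x))^2=C_{k,p,d}\,\mathbb E\sigma(x)^2$, where $C_{k,p,d}=\int z^2\,d\mathcal Z_{\mathcal N(0,1)}$. ∎

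## C Proofs from Section 4

### C.1 The pointwise bound

**Proof of Lemma 4.1.** Omit the index $i$ and take $t_i=0$. Let $\chi$ be smooth and supported in the open unit ball, with $\chi(0)=1$. The bump $\chi(\cdot/r_1)$ has norm $O(r_1^{-s})$.

For the second bound, put $R=r_{k+2}$. For each $j$ with $r_j<R$, let $P_j$ be the affine function of slope $1/r_j$ that equals $1$ at $0$ and vanishes at the $j$th neighbor. By scaling, $\chi(\cdot/R)\prod_jP_j$ has norm
$$\lesssim R^{-s}\prod_{j\le k+1}\frac R{r_j}\le R\prod_{j\le k+1}r_j^{-1}.$$
This suffices unless $r_2<R$ and $\sin\vartheta>0$.

In that case, the line through the two nearest neighbors is at distance at least $\frac12r_1\sin\vartheta$ from $0$. Replace $P_1P_2$ by a single affine function that equals $1$ at $0$, vanishes on this line, and has slope at most $2/(r_1\sin\vartheta)$. The norm is then
$$\lesssim\frac{R^{k-s}}{r_1\sin\vartheta\cdot r_3\cdots r_{k+1}}\le\frac{r_2}{\sin\vartheta}\prod_{j\le k+1}r_j^{-1}.\qquad∎$$

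**Proof of Lemma 4.2.** Let $v=\sum_iy_i\psi_i$ and $w=u-v$, so that $w$ vanishes on $T$. Write $\Lambda=\Lambda(t)$, assume $\tau\le1/(3L)$, and define
$$R_0=L\Lambda,\qquad\rho_j=\Lambda+\tau R_j,\qquad R_{j+1}=R_j+3L\rho_j,\qquad B_j=B(t,R_j).$$
Then $\rho_{j+1}=(1+3L\tau)\rho_j\le2\rho_j$. By the definition of $\Lambda$, every point of $G\cap B_{j+1}$ is within $\rho_j/L$ of $T$.

Let $\chi$ equal $1$ on $B(t,R_j+L\rho_j)$ and vanish outside $B(t,R_j+2L\rho_j)$, with $|D^m\chi|\lesssim\rho_j^{-m}$. If the shell between these balls meets $G$, then $\rho_j\le\operatorname{diam}G$, and so $h\rho_j\lesssim1$. Cover its intersection with $G$ by balls of radius $\rho_j$ with $\rho_j$-separated centers in that intersection. Their $L$-fold enlargements have bounded overlap and lie in $B_{j+1}\setminus B_j$. The Leibniz rule and Lemma A.1 give
$$[(1-\chi)w]_{B_{j+1}}\lesssim[w]_{B_{j+1}\setminus B_j}.$$

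Compare $u$ with the interpolator $v+(1-\chi)w$, and put $a_j=[w]_{B_j}^p$. We find
$$a_{j+1}\le C_1\big(a_{j+1}-a_j+[v]_{B_{j+1}}^p+e^p\big),$$
where $C_1>1$ is independent of $\tau$ and locally bounded in $p$. With $\theta=1-1/C_1$, this says $a_j\le\theta a_{j+1}+[v]_{B_{j+1}}^p+e^p$. The $a_j$ are bounded, so iteration yields
$$[w]_{B_0}\le\sum_{j\ge0}\theta^{j/p}\big([v]_{B_{j+1}}+e\big).$$

Choose $\tau$ so small that $\theta^{1/p}\le(1+3L\tau)^{-\beta}$. Then $\theta^{j/p}\le(2\Lambda/\rho_j)^\beta$. The function $\psi_i$ contributes to $[v]_{B_{j+1}}$ only when $R_{j+1}+1\ge|t_i-t|$, which forces $\rho_j\gtrsim1+|t_i-t|$. Summing the geometric series from the first such $j$ gives
$$[w]_{B_0}\le C\Lambda^{-k}M(t)+C_0e,\qquad C_0=(1-\theta^{1/p})^{-1}.$$
The $W^{k,p}$ and $L^\infty$ norms of $v$ on $B(t,1)$ are $O(M(t))$. This proves (2). Lemma A.1 with $r=\Lambda$ then proves (1). ∎

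**Remark C.1.** Suppose that $p>1$ and that the norm is minimized over $\mathbb R^d$ instead of $\Omega$. Stop the iteration at the last ball contained in $G$. The remainder is
$$\lesssim\Lambda^\beta\operatorname{dist}(t,\partial G)^{-\beta}\sum_iA_i|y_i|,$$
which is $O(\Lambda^{-k}M(t))$ when $ht$ lies in a fixed compact subset of $\Omega$. So (1) holds there, and for $q<q_0$ the $L^q$ error on compact subsets is bounded in probability. The lower bound (4) is local and holds unchanged.

**Proof of Lemma 4.3.** *Part 1.* The terms of $N(t)$ are independent, lie in $[0,1]$ and have mean $O(1/n)$. Hence $\mathbb Ee^{N(t)}\lesssim1$.

Suppose that $\Lambda(t)>a$, with $a$ large. Then for some $z$ in a fixed maximal $1$-separated subset of $G$, the ball $B(z,c(a+|z-t|))$ contains no data. By the cone condition, this has probability at most $\exp(-c'(a+|z-t|)^d)$. Sum over $z$.

*Part 2.* For $0\le b<d$ and any fixed $z$, independence gives
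$$\mathbb E\prod_l\min(1,|t_l-z|)^{-b}\le(1+C/n)^n\lesssim1.\tag{7}$$
Thus, given $(t_i,y_i)$, the variable $A_i$ has bounded moments of every order below $q_0$. Deleting a point can only increase $\Lambda$, and it decreases $N$ by at most $1$. So these two variables have bounded conditional moments of every order. For $q\ge1$, Jensen's inequality gives
$$M(t)^q\le\Lambda^{(k+\beta)q}N^{q-1}\sum_i\frac{A_i^q|y_i|^q}{(1+|t-t_i|)^\beta}.$$
Conditioning on $(t_i,y_i)$ and using Hölder's inequality,
$$\mathbb E(1+N(t))M(t)^q\lesssim\sum_i\mathbb E\frac{|y_i|^q}{(1+|t-t_i|)^\beta}.$$
Both claims for $q\ge1$ follow. For $q=1/2$, use subadditivity of the square root and $\beta/2>d$.

*Part 3.* If $M(t)>a$, then for some $i$,
$$\Lambda^{k+\beta}NA_i|y_i|>a_i:=a(1+|t-t_i|)^2.\tag{8}$$
Since $\sum_i\mathbb Ea_i^{-d}\lesssim a^{-d}$, it suffices to bound the probability of (8), given $t_i$, by $Ca_i^{-d}$. On the event $r_{i,1}=1$ we have $A_i\le1$, and Markov's inequality gives this bound.

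Otherwise, let $t_j=t_i+r\zeta$ be the nearest neighbor, with $|\zeta|=1$. Using $\min(1,z)\le z^{1/4}$ and $r_{i,2}^k\le r_{i,2}\cdots r_{i,k+1}$, we get
$$A_i\le r^{-1}(\sin\vartheta_i)^{-1/4}\prod_{l\ne i,j}\min(1,|t_l-t_i|)^{-1+1/(4k)}.$$
Thus (8) implies $r<W(\sin\angle(\zeta,\zeta'))^{-1/4}/a_i$, with the following notation. The vector $\zeta'$ points from $t_i$ to the nearest $t_l$ with $l\ne i,j$. The variable $W$ is the product over $l$ above, multiplied by $|y_i|\Lambda^{k+\beta}(2+N)$, where $\Lambda$ and $N$ are computed without $t_i,t_j$.

Neither $W$ nor $\zeta'$ depends on $t_j$. Also $\mathbb E[W^d\mid t_i]\lesssim1$, by (7) and Hölder's inequality. Integrating over $t_j$ in polar coordinates bounds the probability by
$$\frac C{na_i^d}\int_{S^{d-1}}(\sin\angle(\zeta,\zeta'))^{-d/4}\,d\zeta .$$
The integral is finite because $d/4<d-1$. Sum over $j$. ∎

### C.2 Close pairs

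**Proof of Lemma 4.4.** Let $V$ be the number of pairs in question. For small $z$ we have $|K\cap(K+z)|\ge|K|/2$. The probability that $n-2$ points all avoid a given ball of radius $2$ is bounded below. Therefore $\mathbb EV\gtrsim nr^d$.

Deleting $t_l$ changes $V$ by $O(1)$, because distinct isolated pairs have disjoint unit balls. It changes $V$ at all only if $B(t_l,3)$ contains two points at distance at most $r$, which has probability $O(r^d)$. The Efron–Stein inequality gives $\operatorname{Var}V\lesssim nr^d$. Apply Chebyshev's inequality. ∎

**Proof of Lemma 4.5.** Center all balls at $t_i$, and put $m=\|u\|_{L^1(B_1)}$ and $X=\|u\|_{W^{k,p}(B_{1/2})}$. Let $P$ be an affine function that fits the pair and has size $O(1/r)$ on $B_1$.

*(a)* Lemma A.2 gives $X\lesssim m+1/r$. By the compact embedding into $C^1$, for every $\delta>0$,
$$c/r\le\|\nabla u\|_{L^\infty(B_{1/2})}\le\delta X+C_\delta m.$$
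A small $\delta$ gives $m\gtrsim1/r$.

*(b)* Balls of radius $1/4$ centered in $V=B_{3/4}\setminus B_{1/2}$ contain no data. Lemma A.2 with the zero function therefore gives $\|u\|_{W^{k,p}(V)}\lesssim m$.

Let $\chi$ be a cutoff between $B_{1/2}$ and $B_{3/4}$, and expand $\mathcal A(u,\chi(u-P))=0$. Since $k\ge2$, we have $D^kP=0$, and so
$$\|D^ku\|_{L^p(B_{1/2})}^p\lesssim m^{p-1}(m+1/r)+h^pX^{p-1}/r.$$
Interpolation gives $X\lesssim\|D^ku\|_{L^p(B_{1/2})}+m$, and the Hölder embedding gives $X\gtrsim r^{-s'}$. As $h^p/r\le1$, the last term is absorbed when $r_*$ is small. Hence
$$r^{-s'p}\lesssim m^p+m^{p-1}/r,$$
which yields $m\gtrsim\min(r^{-s'},r^{-\kappa})=r^{-\kappa}$. ∎

**Proof of Lemma 4.6.** The hypotheses force $2\le k\le d$. Assume $s\ge1/2$, so that $p$ lies in a fixed compact subset of $(1,\infty)$. Constants written $C_0$ are uniform over this set and independent of $\beta$. Take $t_1=0$ and $u=u^*$, and define
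$$\rho_j=2^{-j}\rho,\quad V_j=B_{\rho_j}\setminus B_{\rho_{j+1}},\quad E_j=\|D^ku\|^p_{L^p(V_j)},\quad F_j=\sum_{l\ge j}2^{-(l-j)/2}E_l .$$

*Flattening at scale $\rho_j$.* For $\phi\in W^{k,p}(G)$, let $P_l$ be the polynomial in (6) for $V_l$. Comparing with the polynomial for $V_l\cup V_{l+1}$ gives
$$\sup_{B_{\rho_l}}|P_l-P_{l+1}|\le C_0\rho_l^s\|D^k\phi\|_{L^p(V_l\cup V_{l+1})}.$$
By telescoping,
$$\sup_{B_{\rho_j}}|\phi-P_j|\le C_0\rho_j^sH(\phi),\qquad H(\phi)=\sum_{l\ge j}2^{-(l-j)s}\|D^k\phi\|_{L^p(V_l)}.$$
With $\chi$ a cutoff between $B_{\rho_{j+1}}$ and $B_{\rho_j}$, set
$$\phi^\flat=\phi-\chi\cdot\big(\phi-P_j+P_j(0)-\phi(0)\big).$$
This function equals $\phi$ at $0$ and outside $B_{\rho_j}$. On $B_{\rho_{j+1}}$ it is a polynomial of degree less than $k$. By (6),
$$\|D^k\phi^\flat\|_{L^p(B_{\rho_j})}+\|\phi-\phi^\flat\|_{L^\infty}\le C_0H(\phi),\qquad\|\phi^\flat\|_{W^{k,p}(B_1)}\lesssim\|\phi\|_{W^{k,p}(B_1)}.$$
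Also $H(\phi)\le C_0\|D^k\phi\|_{L^p(G)}$, and Jensen's inequality gives $H(u)^p\le C_0F_j$.

*The flattened minimizer is almost minimal.* Let $\rho_j>2r$, and let $\phi$ vanish on $T\setminus\{t_2\}$. The integrands of $\mathcal A(u^\flat,\phi)$ and $\mathcal A(u,\phi^\flat)$ agree outside $B_{\rho_j}$, and their terms of order $k$ vanish on $B_{\rho_{j+1}}$. Therefore
$$|\mathcal A(u^\flat,\phi)-\mathcal A(u,\phi^\flat)|\le C_0F_j^{1/p'}\|D^k\phi\|_{L^p(G)}+Ch^pM(0)^{p-1}\|\phi\|_{W^{k,p}(B_1)}.$$

Let $\psi$ be a bump of radius $r$ and height $1$ at $t_2$. The Euler–Lagrange equation gives $\mathcal A(u,\phi^\flat)=\phi^\flat(t_2)\mathcal A(u,\psi)$, and (1) gives $|\mathcal A(u,\psi)|\lesssim M(0)^{p-1}r^{-s}$. On $B_{\rho_{j+1}}$, the function $\phi^\flat$ is a polynomial vanishing at $0$. The embedding into $C^{0,s}$ thus gives
$$|\phi^\flat(t_2)|\lesssim(r/\rho_j)\,\rho_j^s\,\|\phi\|_{W^{k,p}(B_1)}.$$
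Note that $h^p\le r^{1/2}\le(r/\rho_j)^{1-s}$. By Lemma A.1, $\|\phi\|_{W^{k,p}(B_1)}\lesssim\Lambda'(0)^k\|D^k\phi\|_{L^p(G)}$. Combining these estimates,
$$|\mathcal A(u^\flat,\phi)|\le X_j^{p-1}\|D^k\phi\|_{L^p(G)},\qquad X_j^p=C_0F_j+C\,2^{j(1-s)p'}Y^p .$$

Suppose that $u'$ fits the data without $t_2$ and equals $u^\flat$ outside a ball $B$. Taking $\phi=u^\flat-u'$ gives
$$[u^\flat]_B^p\le[u^\flat]_B^{p-1}[u']_B+X_j^{p-1}\big([u^\flat]_B+[u']_B\big).$$
If $[u^\flat]_B>2[u']_B$, this forces $[u^\flat]_B\le3^{1/(p-1)}X_j$. So $u^\flat$ is $(2,C_0X_j)$-minimal for the data without $t_2$.

*Summing over scales.* Apply (2) to $u^\flat$ at $0$:
$$\sum_{l<j}E_l\le C_0F_j+C\big(M'(0)^p+2^{j(1-s)p'}Y^p\big).$$
This also holds when $\rho_j\le2r$, because the left side is $O(M(0)^p)$ by (1).

Let $b\in(0,1/4]$ and $\Sigma=\sum_l2^{-bl}E_l<\infty$. Multiply by $2^{-bj}$ and sum over $j\ge0$. The left side becomes $\Sigma/(2^b-1)$, while $\sum_j2^{-bj}F_j\le7\Sigma$. Fix $b$ with $(2^b-1)^{-1}\ge14C_0$. Then choose $s_1\ge1/2$ so that $(1-s)p'<b$ whenever $s>s_1$. It follows that
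$$F_0\le\Sigma\lesssim M'(0)^p+Y^p,\qquad\text{and so}\qquad X_0\lesssim M'(0)+Y.$$
Finally, take $j=0$, apply (1) to $u^\flat$ at $t$, and use $|u-u^\flat|\lesssim F_0^{1/p}$. ∎

### C.3 Insensitivity to distant data

**Proof of Lemma 4.7.** Translate so that $x=0$. Put $u=u^*$, $u'=S\Xi^x$ and $w=u-u'$. Let $R$ be large, and then let $n$ be so large that $2Q\subset G$.

We compare $u$ and $u'$ across a surface near $\partial Q$. The surface must avoid very close pairs, whose energy can exceed the volume of $Q$.

*A likely event.* Set $\delta=1/(8p(k+2))$, $b=\delta/4$ and $\beta=2d+3+(2k+1)/b$. Call $t_i\in2Q$ a *defect* if $r_{i,1}<R^{-\delta}$. Let $\mathcal D$ and $\mathcal D'$ be the unions of the open balls of radii $R^b$ and $2R^b$ about the defects. The following hold with probability tending to one as $R\to\infty$, uniformly in $x$ and in large $n$.

1. On $Q$, we have $N,\Lambda\le\log^2R$, both for $(G,T)$ and for $(Q,T\cap Q)$.
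2. For all $i$, $|y_i|\le(R+|t_i|)^\delta$ and $r_{i,1}\ge(R+|t_i|)^{-2}$.
3. $|\mathcal D'|\le R^{d-\delta d/2}$.
4. Every component of $\mathcal D'$ has diameter at most $R^\delta$.

The first two follow from union bounds as in Lemma 4.3. The third follows from $\mathbb E|\mathcal D'|\lesssim R^{d-\delta d+bd}$.

For the fourth, put $m=\lceil2/\delta\rceil$. A larger component contains $m$ defects at mutual distances greater than $2$, all within $8mR^b$ of the first. With their nearest neighbors, they form $2m$ distinct points. The expected number of such configurations is $O(R^{d+bdm-\delta dm})=o(1)$.

*Bounds away from the defects.* Work on this event, and let $t\in Q\setminus\mathcal D$. If $|t_i-t|<R^b$, then $A_i|y_i|\lesssim R^{\delta(k+1)}$. Otherwise,
$$A_i|y_i|\le(R+|t_i|)^{2k+1}\lesssim|t_i-t|^{(2k+1)/b}.$$
The same bounds hold for the data in $Q$ alone. Apply Lemma 4.2 to $u$ on $G$, and to $u'$ on $Q$ with $h=0$. Both functions have $W^{k,p}$ norm at most $H=R^{\delta(k+2)}$ on $Q\cap B(t,1)$. Note that $H^p=R^{1/8}$. By property 2, their norms on all of $Q$ are also bounded in terms of $R$.

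*Choosing the surface.* Let $Q'$ consist of the points of $Q$ at distance at least $3R^\delta$ from $\partial Q$. Let $F$ be the union of $Q'$ and the components of $\mathcal D'$ that meet it. Then $\partial F$ avoids $\mathcal D'$, and its distance from $\partial Q$ stays between $2R^\delta$ and $3R^\delta$. Its closed $1$-neighborhood $\Gamma$ therefore avoids $\mathcal D$, and is covered by $O(R^{d-1+\delta})$ unit balls centered in $\Gamma$. Let $\chi$ be $\mathbf 1_F$ mollified at radius $1$.

Compare $u$ with $u-\chi w/2$ and $u'$ with $u'+\chi w/2$, and add the two energy inequalities. The terms of order below $k$ contribute $O_R(h^p)$. On $F\setminus\Gamma$, both competitors equal $(u+u')/2$. Writing
$$\Delta=\sum_{|\alpha|=k}\Big(|D^\alpha u|^p+|D^\alpha u'|^p-2\Big|D^\alpha\frac{u+u'}2\Big|^p\Big),$$
we obtain, for large $n$,
$$\int_{F\setminus\Gamma}\Delta\lesssim R^{d-1+\delta}H^p\le R^{d-3/4}.\tag{9}$$

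*Uniform convexity.* Let $\theta=\min(1,p/2)>1/2$. For real $a,a'$, not both zero,
$$|a|^p+|a'|^p-2\Big|\frac{a+a'}2\Big|^p\gtrsim(|a|+|a'|)^{p-2}|a-a'|^2 .$$
Hence $|D^kw|^p\lesssim\Delta^\theta(|D^ku|^p+|D^ku'|^p)^{1-\theta}$.

Let $Q''$ consist of the $t\in Q\setminus\mathcal D'$ at distance at least $4R^\delta$ from $\partial Q$. For such $t$, the ball $B_t=B(t,L\log^2R)$ lies in $F\setminus(\Gamma\cup\mathcal D)$. Since $w$ vanishes at the data in $Q$, Lemma A.1 and Hölder's inequality give
$$|w(t)|^p\lesssim(\log R)^CH^p\Big(\int_{B_t}\Delta\Big)^\theta .$$
By Jensen's inequality and (9),
$$R^{-d}\int_{Q''}|w|^p\lesssim(\log R)^CR^{1/8-3/8}\to0 .$$
Finally, $|Q\setminus Q''|=o(R^d)$ by property 3. This proves the lemma. ∎
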